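\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{What Poisson neural networks cannot learn: symplectic rigidity under
arbitrary changes of coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson neural network (PNN) is an extended symplectic map written in learned
coordinates. Since the coordinates are free, the classical invariants of
symplectic geometry do not restrict it, and one may suspect that conservation
of volume is all that remains of the prior. We show that this is false. In every
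dimension $n\ge3$, the maps that PNNs can approximate uniformly are nowhere
dense among the volume-preserving diffeomorphisms of a ball. In particular, for
every $d\ge2$ some volume-preserving diffeomorphism of $\R^{2d}$ is not a $C^0$
limit of topological conjugates of symplectomorphisms. In dimension four we
construct an autonomous incompressible flow that cannot be approximated by maps
preserving any symplectic form at all. The proofs glue copies of the phase
space by the approximating map, and exclude the resulting manifold by
holomorphic curves or by the Seiberg--Witten equations.
\end{abstract}

\begin{IEEEkeywords}
Poisson neural networks, approximation theory, $C^0$ symplectic rigidity,
branched hypersurfaces.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{eometric} structure is now routinely built into neural models
of dynamical systems. Hamiltonian neural networks \cite{hnn} learn an energy
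function, and SympNets \cite{sympnets} learn a symplectic phase flow. Both need
data in canonical coordinates. Later models remove this requirement by learning
the coordinates \cite{pnn,choudhary} or the symplectic form \cite{nsf} together
with the dynamics. The PNNs of Jin, Zhang, Kevrekidis and Karniadakis
\cite{pnn} take the form
\begin{equation}\label{eq:pnn}
F=\theta^{-1}\circ\Phi\circ\theta,
\end{equation}
where $\theta$ is invertible and $\Phi$ is an extended symplectic map.

The freedom in $\theta$ makes these models unexpectedly expressive. It is shown
in \cite{pnn} that they fit any unknotted periodic orbit of any autonomous
system. That paper closes by asking when they can also fit many trajectories of
a system with no Poisson structure. For all the trajectories in a region there
is one evident obstruction: the map \eqref{eq:pnn} preserves a measure, so it
cannot send a ball strictly inside itself. We ask whether there is any other.
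\emph{Once the coordinates are learned, does a symplectic prior exclude any
incompressible dynamics?} The value of this prior has also been questioned on
experimental grounds \cite{gruver}.

In fixed coordinates the answer is the theorem of Eliashberg and Gromov that
symplectomorphisms are $C^0$-closed among diffeomorphisms
\cite{eliashberg,gromov}. The theory that grew from it, see for example
\cite{hls,bo}, keeps the symplectic form fixed. It does not apply to
\eqref{eq:pnn}, where the form changes with the approximation and need not
converge in any sense. Capacities are not invariant under $\theta$, and the
multipliers of periodic orbits are not controlled by uniform convergence. We
know of no earlier obstruction that survives both conjugation and uniform
limits and that separates symplectic from volume-preserving maps.

In this work we find such an obstruction in every even dimension $n\ge4$.
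Together with an elementary one for PNNs with Casimirs, it shows that an open
and dense set of volume-preserving maps cannot be learned when $n\ge3$. The
error stays above a positive constant for all depths, widths, parameters and
latent dimensions. In dimension four a second obstruction applies to an
autonomous flow and to all symplectic forms, including those with no global
Darboux chart.

The idea is as follows. We build a compact branched hypersurface $W$ that has no
boundary and yet encloses nothing. An incompressible map can push all of $W$ to
one side, and it can do so across the point at infinity. If a symplectic map
did approximately the same, it would glue copies of the region between $W$ and
its image into a complete exact symplectic manifold with infinitely many
Euclidean ends. An argument of Gromov and McDuff \cite{gromov,mcduff} excludes
such a manifold. The branching is that of Hirsch's foliation \cite{hirsch}, the
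transverse flow follows Sullivan \cite{sullivan}, and regluing by the dynamics
was suggested by the surfaces of \cite{clr}. In dimension four we use Taubes'
method \cite{taubes} in the noncompact form developed in \cite{km,zhang}.

Section~\ref{sec:prelim} fixes the terminology and states two geometric tools.
Section~\ref{sec:theory} presents the main theorems, Section~\ref{sec:constr}
constructs the examples, and Section~\ref{sec:summary} lists what remains open.
The tools and the theorems are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
Throughout, $D$ is the closed unit ball of $\R^n$ and
$\|F-g\|=\sup_D|F-g|$. Diffeomorphisms are $C^\infty$, and volume-preserving
means that the Jacobian determinant is $1$. We write $\mathcal V(D)$ for the
group of volume-preserving diffeomorphisms of $D$ with the uniform distance.

\subsection{PNN maps}
\begin{definition}
Let $2\le2d\le n$. A PNN map of latent dimension $2d$ is a map
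\eqref{eq:pnn}, where $\theta$ is any homeomorphism of $\R^n$ and $\Phi$ is a
diffeomorphism of $\R^{2d}\times\R^{n-2d}$ of the form
$\Phi(x,c)=(\Phi_c(x),c)$ with every $\Phi_c$ symplectic.
\end{definition}
\begin{definition}
A map $g:D\to\R^n$ is learnable if $\inf\|F-g\|=0$, where $F$ ranges over the
PNN maps of all latent dimensions.
\end{definition}
This class contains every network of the primary architecture of \cite{pnn}.
It is closed under taking powers and under conjugation by homeomorphisms. The
last $n-2d$ components of $\theta$ are the Casimirs of $F$.

\subsection{Volume-preserving germs}
The following fact is standard.
\begin{lemma}\label{lem:germ}
Let $\Omega\subset\R^n$ be open and connected, $n\ge2$. Let $\varphi$ be a
volume-preserving germ at $x\in\Omega$ with $\varphi(x)\in\Omega$. Then
$\varphi$ is the germ of a volume-preserving diffeomorphism with compact
support in $\Omega$.
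\end{lemma}
\begin{proof}
Rescaling joins $\varphi$ to its affine part, and $SL_n(\R)$ and $\Omega$ are
connected. Hence a smooth path $\varphi_s$ of such germs joins the identity to
$\varphi$. Its velocity field is divergence-free, so the dual $(n-1)$-form is
exact on a small ball around $\varphi_s(x)$. Cut off a primitive and integrate.
\end{proof}

\subsection{Symplectic manifolds of bounded geometry}
\begin{definition}
A symplectic manifold $(X,\omega)$ has bounded geometry if it carries a
complete compatible metric with positive injectivity radius, for which the
curvature and $\omega$ have bounded covariant derivatives of every order
$\ge0$.
\end{definition}
We need two restrictions on such manifolds. Both adapt known arguments, and we
prove them in Appendix~\ref{app:tools}.
\begin{proposition}\label{prop:lines}
Let $(X,\omega)$ be connected, of bounded geometry and of dimension $2d\ge4$.
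Suppose that $X$ contains a symplectic copy of a neighborhood of a hyperplane
$H\subset\CP^d$, where lines have area $\mu$, and that
$\omega(\pi_2X)\subset\mu\Z$. Then $X$ is compact.
\end{proposition}
\begin{proposition}\label{prop:spheres}
Let $(L,\omega)$ be a connected exact symplectic $4$-manifold of bounded
geometry. If $S\subset L$ is a smoothly embedded $2$-sphere with $S\cdot S=0$
and $c_1(S)=0$, then $[S]=0$ in $H_2(L;\Z)$.
\end{proposition}

\section{Limits of learning for incompressible systems}\label{sec:theory}
\subsection{Learning volume-preserving maps}
In the plane, volume-preserving maps are symplectic. In all higher dimensions,
almost none of them can even be approximated by \eqref{eq:pnn}.
\begin{theorem}\label{thm:main}
Let $n\ge3$. There are $g_*\in\mathcal V(D)$, equal to the identity near
$\partial D$, and $\varepsilon>0$ such that
\begin{equation*}
\|F-g_*\|\ge\varepsilon\quad\text{for every PNN map }F.
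\end{equation*}
Moreover, the learnable maps form a closed nowhere dense subset of
$\mathcal V(D)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:main}.
\end{proof}
The essential case is $n=2d\ge4$. There the theorem says that the union of
\emph{all} conjugates of the symplectomorphism group, even by homeomorphisms,
misses a $C^0$ neighborhood of $g_*$. Thus symplectic rigidity restricts the
topological dynamics of a single map, and the restriction is stable under
uniform perturbation. The bound passes to uniform limits of PNN maps, so it
also holds for SympNets with merely continuous activation functions.

\subsection{Learning flows of autonomous systems}
Now let the data come from the phase flow $\phi_t$ of $\dot y=f(y)$ with time
step $h$.
\begin{theorem}\label{thm:flow}
Let $n\ge3$. There is a smooth divergence-free field $f$ with compact support
in $\inte D$ such that, for every $h>0$, some $\varepsilon>0$ has the following
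properties.

(i) Every PNN map $F$ of latent dimension $2d<n$ satisfies
$\|F-\phi_h\|\ge\varepsilon$.

(ii) Suppose $n=4$. If $\omega$ is any symplectic form on the ball $2D$ and
$F:D\to2D$ is a smooth embedding with $F^*\omega=\omega$, then
$\|F-\phi_h\|\ge\varepsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{proof:flow}.
\end{proof}
In dimensions three and four, therefore, no smooth PNN learns this flow at any
step size. Part (ii) also covers models that learn the symplectic form itself.
Since it is local, it applies on manifolds.
\begin{corollary}\label{cor:four}
Let $M$ be a closed $4$-manifold with a volume form. A $C^0$-open and dense set
of its volume-preserving diffeomorphisms lies outside the $C^0$ closure of
$\bigcup_\omega\mathrm{Symp}(M,\omega)$, where $\omega$ ranges over all
symplectic forms on $M$.
\end{corollary}
\begin{proof}
See Appendix~\ref{proof:main}.
\end{proof}

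\subsection{Where the obstruction disappears}
Two elementary observations show that the uniform norm and the equality of
dimensions are both needed. The second is the familiar device of augmentation
\cite{anode}.
\begin{proposition}\label{prop:soft}
Let $n\ge2$.

(i) Every $g\in\mathcal V(D)$ is a limit of PNN maps in $L^2(D)$.

(ii) If $g$ is an orientation-preserving diffeomorphism of $\R^n$ and $\eta>0$,
then $(y,w)\mapsto(g(y),w+\eta)$ is a PNN map of $\R^{n+1}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:soft}.
\end{proof}
Hence the mean-squared loss can tend to zero on $g_*$ while the worst one-step
error stays above $\varepsilon$.

\section{Construction of the examples}\label{sec:constr}
\subsection{A wall that encloses nothing}
Let $n\ge3$ and write $y=(u,z)\in\R^{n-1}\times\R$. In the hyperplane $z=0$
take a closed round disc $\Delta_0$ and two disjoint closed round discs
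$\Delta_+,\Delta_-$ in its interior. Put
$Q=\Delta_0\setminus\inte(\Delta_+\cup\Delta_-)$.

Let $T_+\cong S^{n-2}\times S^1$ be the smooth boundary of a ring-shaped solid
in $\{z\ge0\}$ that rests on the hyperplane exactly along
$\Delta_0\setminus\inte\Delta_+$. It is obtained from
$(\Delta_0\setminus\inte\Delta_+)\times[0,1]$ by letting the sides bulge
slightly. Let $T_-\subset\{z\le0\}$ hang in the same way from
$\Delta_0\setminus\inte\Delta_-$. The closure $A_\pm$ of $T_\pm\cap\{z\ne0\}$
is a cylinder $S^{n-2}\times[0,1]$ joining $\partial\Delta_\pm$ to
$\partial\Delta_0$. The \emph{wall} is
\begin{equation*}
W=Q\cup A_+\cup A_- .
\end{equation*}
It is a smooth hypersurface except along $\partial\Delta_0$, where $A_+$ and
$A_-$ merge tangentially into $Q$. The normal $\partial_z$ of $Q$ extends over
each of $T_\pm$. This gives a continuous unit normal $\nu$ on $W$.

\begin{lemma}\label{lem:wall}
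The set $\R^n\setminus W$ is connected. There is a smooth compactly supported
divergence-free field $f$ with $f\cdot\nu>0$ on $W$.
\end{lemma}
\begin{proof}
The cylinder $A_\pm$ cuts the half-space $\pm z>0$ into an inside $I_\pm$ and
an outside $O_\pm$, both connected. The hyperplane outside $\Delta_0$ joins
$O_+$ to $O_-$. The hole $\inte\Delta_-$ joins $I_+$ to $O_-$, and the hole
$\inte\Delta_+$ joins $I_-$ to $O_+$. This proves the first claim.

Given $w\in W$, take a short segment through $w$ in the direction $\nu(w)$ with
ends off $W$. Close it up in $\R^n\setminus W$ to a smooth embedded loop. In a
thin tubular neighborhood with coordinates $(s,v)\in S^1\times\R^{n-1}$, we
have $\partial_s\cdot\nu>0$ at all points of $W$. Let $m(s,v)$ be the volume
density and $b(v)\ge0$ a bump function with $b(0)>0$. The field
$bm^{-1}\partial_s$ is divergence-free. Its normal component is nonnegative on
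$W$ and positive at $w$. By compactness, a finite sum of such fields serves
as $f$.
\end{proof}
After scaling, $f$ is supported in $\inte D$. Since $hf$ has the same
properties, we take $h=1$ from now on.

\subsection{Unrolling the wall}
Attach $A_\pm$ to $Q$ along $\partial\Delta_\pm$ only. The result $P$ is a
sphere with three holes. It has an entrance $\partial\Delta_0\subset Q$ and two
exits, the free ends of $A_\pm$. Take a tree in which every vertex has one
parent and two children labeled $\pm$. Place a copy of $P$ at each vertex, and
glue its exits to the entrances of its children. We obtain a connected manifold
$\Sigma$ without boundary and an immersion $\iota:\Sigma\to\R^n$ with image
$W$. It is smooth across each gluing sphere, because there it parametrizes a
part of $T_+$ or of $T_-$.

A gluing sphere $S$ cuts $\Sigma$ into two noncompact parts, so some proper
line crosses it exactly once. Hence
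\begin{equation}\label{eq:essential}
[S]\ne0\quad\text{in }H_{n-2}(\Sigma;\Z).
\end{equation}

Give $\Sigma$ the induced metric and define
\begin{equation*}
j:\Sigma\times\R\to\R^n,\qquad j(x,t)=\phi_t(\iota(x)).
\end{equation*}
By Lemma~\ref{lem:wall}, $j$ is a local diffeomorphism. Near a copy of $P$, the
immersion $\iota$ depends only on the label of that copy. Therefore $\Sigma$ is
complete, with bounded curvature and positive injectivity radius. For the same
reason $j$ is \emph{uniformly} invertible on $\Sigma\times[-1,2]$: it is
injective on balls of a fixed radius, its local inverses are defined on balls
of a fixed radius, and all these maps have uniformly bounded derivatives.

\subsection{Gluing by an approximation}
Fix $0<\delta<1/10$ and put
\begin{gather*}
V=\Sigma\times(-\delta,1+\delta),\qquad
V_0=\Sigma\times[-\tfrac\delta4,1+\tfrac\delta4],\\
N=j(\Sigma\times[-3\delta,3\delta])=\textstyle\bigcup_{|t|\le3\delta}\phi_t(W).
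\end{gather*}
The sets $N$ and $j(V_0)$ are compact, and $j(V)$ is open.

\begin{lemma}\label{lem:glue}
There is $\varepsilon_0>0$ with the following property. Let $F:N\to\R^n$ be
continuous and injective, with $\sup_N|F-\phi_1|<\varepsilon_0$. Then there is
an open embedding
$\tilde F:\Sigma\times(-3\delta,3\delta)\to\Sigma\times\R$ with
$j\tilde F=Fj$. Let $L$ be obtained from $V$ by identifying $v$ with
$\tilde F(v)$ whenever both lie in $V$. Then:

(a) Identified pairs have $t(v)<2\delta$ and $t(\tilde Fv)>1-2\delta$. The
space $L$ is a connected Hausdorff manifold, and $V\to L$ is a local
homeomorphism.

(b) Every point of $L$ has a representative in $V_0$.

(c) There is a continuous map $\pi:L\to\Sigma$, at bounded distance from the
projection $V\to\Sigma$ and equal to it for $t\ge3\delta$.
\end{lemma}
\begin{proof}
We have $j(x,t+1)=\phi_1j(x,t)$. Define $\tilde F(x,t)$ by applying to
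$Fj(x,t)$ the local inverse of $j$ at $(x,t+1)$. For small $\varepsilon_0$ this
map is continuous and within $\eta$ of the shift $t\mapsto t+1$. Here
$\eta=O(\varepsilon_0)$ is much smaller than $\delta$ and than all the fixed
radii above.

If $\tilde Fv=\tilde Fv'$, then $v,v'$ are $2\eta$-close, and $jv=jv'$ because
$F$ is injective. So $v=v'$, and $\tilde F$ is open by invariance of domain.
The bounds in (a) are now clear. They show that equivalence classes have at
most two points and that the relation is closed in $V\times V$. This gives (a).

If $v\in V$ has $t<-\delta/4$, then $\tilde Fv\in V_0$. Suppose instead that
$t(v)>1+\delta/4$. On a ball of radius $2\eta$ centered at the backward shift
of $v$, the map $\tilde F$ has degree one over $v$. Thus $v=\tilde Fv'$ with
$v'\in V_0$, which gives (b).

For (c), let $\pi(v)$ be the $\Sigma$-component of $\tilde Fv$ when
$t\le2\delta$, and that of $v$ when $t\ge3\delta$. In between, interpolate
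along the short geodesic joining these two points.
\end{proof}

\subsection{Pushing the wall across infinity}\label{ssec:infinity}
The set $W\cup\phi_1(W)$ is nowhere dense, so we can choose
\begin{equation*}
o\in j(\Sigma\times(0,1))\setminus(W\cup\phi_1(W)).
\end{equation*}
Both $o$ and $\phi_{-1}(o)$ lie in the connected set $\R^n\setminus W$.
Lemma~\ref{lem:germ} gives a volume-preserving $\psi$, compactly supported in
that set, with $\psi=\phi_{-1}$ near $o$. Take $\delta$ so small that $\psi$ is
the identity on $N$ and $o\notin N\cup\phi_1(N)$. Then $g_0=\phi_1\psi$
satisfies
\begin{equation*}
g_0=\phi_1\text{ on }N,\qquad g_0=\mathrm{id}\text{ near }o\text{ and near }\infty.
\end{equation*}

We now exchange $o$ and $\infty$ in $S^n=\R^n\cup\{\infty\}$. Choose a compact
round shell centered at $o$ whose interior contains $N$, $\phi_1(N)$ and the
support of $g_0$. Let $\sigma:S^n\setminus\{o\}\to\R^n$ be a radial
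diffeomorphism that maps this shell into $\inte D$ and satisfies
$|\sigma(y)|^n=c-c'|y-o|^n$ on it, with constants $c,c'>0$. Its Jacobian is
constant on the shell. Hence
\begin{equation}\label{eq:g}
g=\sigma g_0\sigma^{-1}
\end{equation}
is volume-preserving with compact support in $\inte D$.

\section{Summary}\label{sec:summary}
Learning the coordinates does not reduce a symplectic prior to conservation of
volume. In every dimension $n\ge3$, a $C^0$-typical incompressible map of a
ball lies at positive uniform distance from all PNNs. In dimension four the
same holds for all maps that preserve some symplectic form.

Two questions remain open for $n=2d\ge6$. Our example \eqref{eq:g} is a map,
and we do not know whether it can be replaced by an autonomous flow. Nor do we
know whether Theorem~\ref{thm:flow}(ii) holds in these dimensions. The results
concern invertible coordinate changes, and make no claim about the autoencoder
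architecture of \cite{pnn}.

\appendices
\section{Curves and monopoles in bounded geometry}\label{app:tools}
\subsection{Proof of Proposition~\ref{prop:lines}}
We count lines as in \cite{gromov,mcduff}. Transversality, compactness and
positivity of intersections are used as in \cite{ms}.

Let $A$ be the class of a line in $H$. Then $\omega(A)=\mu$, $A\cdot H=1$ and
$c_1(A)=d+1$. After a change on a compact set, the compatible almost complex
structure $J$ is standard near $H$. By the monotonicity lemma \cite{sikorav},
there is $\ell$ such that all holomorphic spheres of area $\mu$ have diameter
at most $\ell$, for $J$ and for its small perturbations. Since $\mu$ is the
least positive area of a sphere, all these spheres are simple.

Let $U$ be a small open ball around a point $x_0\in H$. Spheres of class $A$
meeting $U$ stay in a fixed compact set. Those contained in the standard
neighborhood of $H$ are lines, and are regular. A generic compactly supported
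perturbation of $J$ away from $H$ makes the others regular. Let $\mathcal M$ be
the space of these spheres with two marked points, modulo reparametrization,
such that the first point maps to $U$ and the two images differ. It is a
manifold of dimension $2d+2c_1(A)-2=4d$.

The evaluation map
\begin{equation*}
\mathrm{ev}:\mathcal M\to(U\times X)\setminus\text{diagonal}
\end{equation*}
is proper. Indeed, a Gromov limit has only one nonconstant component, by
minimality of $\mu$. A constant component would carry both marked points, whose
images would then agree. The target is connected, so $\mathrm{ev}$ has a degree
modulo $2$.

Take $x_1\in H\setminus\{x_0\}$. A sphere of class $A$ through $x_0$ and $x_1$
lies in $H$, for otherwise $A\cdot H\ge2$. It is therefore the line through
these points. Its normal bundle is $\mathcal O(1)^{d-1}$, so $(x_0,x_1)$ is a
regular value. The degree is thus one, and $\mathrm{ev}$ is onto. Every point
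of $X$ lies within $\ell$ of $x_0$, and $X$ is complete, so it is compact.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:spheres}}
Blow up $L$ symplectically at a point off $S$. The result $(M,\omega)$ is
noncompact, has bounded geometry, and is exact outside a compact set. Let $E$
be the exceptional sphere.

\emph{Step 1: the equations.} A class $e\in H^2_c(M;\Z)$ defines a Hermitian
line bundle $\mathcal L_e$ trivialized near infinity. Twisting the canonical
spin$^c$ structure by it gives $\mathfrak s_e$. Taubes' form of the
Seiberg--Witten equations \cite{taubes}, suitably normalized, is
\begin{equation}\label{eq:sw}
\begin{gathered}
\bar\partial_a\alpha+\bar\partial_a^*\beta=0,\qquad F_a^{0,2}=r\bar\alpha\beta,\\
i\Lambda F_a=r(1-|\alpha|^2+|\beta|^2).
\end{gathered}
\end{equation}
Here $a$ is a unitary connection on $\mathcal L_e$, $\alpha$ is a section,
$\beta$ is an $\mathcal L_e$-valued $(0,2)$-form, and $\Lambda$ is contraction
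with $\omega$. We require $(a,1-\alpha,\beta)\in L^2_k$ near infinity, with
$k\ge5$. We divide by the gauge transformations $u$ with $1-u\in L^2_{k+1}$. A
\emph{compact deformation} of \eqref{eq:sw} is the Seiberg--Witten system
obtained by changing the metric and the self-dual perturbation on a compact
set.

We use the following standard linear theory, see \cite[Sec.~3]{km} and, for
bounded geometry, \cite[Sec.~4]{zhang}. For large $r$, the gauge-fixed
linearization at the trivial solution $(0,1,0)$ and its adjoint are bounded
below from $L^2_1$ to $L^2$. This is a local Weitzenb\"ock estimate that uses
only the bounds on the geometry. So the trivial solution is regular, and the
linearization of any compact deformation is Fredholm at every configuration.
There are no reducible solutions, and generic perturbations supported in a ball
give transversality. Fix a large $r$.

\emph{Step 2: an energy inequality.} Where \eqref{eq:sw} holds, put
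\begin{gather*}
\En=|\nabla_a\alpha|^2+r(1-|\alpha|^2)^2+r|\beta|^2,\\
\xi=\mathrm{Im}(\bar\alpha\nabla_a\alpha),\qquad\tau=iF_a+d\xi .
\end{gather*}
The form $\tau=(1-|\alpha|^2)iF_a+\mathrm{Im}(\overline{\nabla_a\alpha}\wedge
\nabla_a\alpha)$ is closed and integrable. The third equation gives
\begin{equation*}
\Lambda\tau=\En-r|\alpha|^2|\beta|^2-2|\bar\partial_a\alpha|^2 .
\end{equation*}
Let $0\le\chi\le1$ equal $1$ near infinity and be supported where \eqref{eq:sw}
holds. Recall that
$\bar\partial_a^2\alpha=F_a^{0,2}\alpha+\mathcal N(\partial_a\alpha)$, where
$\mathcal N$ is the bounded Nijenhuis tensor. Pairing the first equation with
$\chi\bar\partial_a\alpha$ yields
\begin{equation*}
\int\chi\big(|\bar\partial_a\alpha|^2+r|\alpha|^2|\beta|^2\big)
\le C_0\int(\chi+|d\chi|)|\nabla_a\alpha||\beta|,
\end{equation*}
with $C_0$ independent of $r$. Since
$2|\nabla_a\alpha||\beta|\le r^{-1/2}\En$, for $r\ge4C_0^2$ we get
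\begin{equation}\label{eq:energy}
\int\chi\En\le2\int\chi\,\tau\wedge\omega+\int|d\chi|\,\En .
\end{equation}
Wherever $|\alpha|\ge1/2$, and in particular near infinity,
\begin{equation}\label{eq:zeta}
\tau=d\zeta,\qquad\zeta=(1-|\alpha|^{-2})\xi,\qquad|\zeta|\le\En .
\end{equation}
Let $\chi'$ be a cutoff equal to $1$ near infinity and supported far out. Then
$\tau-d(\chi'\zeta)$ has compact support and represents $2\pi e$. Also
$\int d(\chi'\zeta)\wedge\omega=0$, because $M$ is complete and $\zeta,d\zeta$
are integrable. For undeformed solutions, \eqref{eq:energy} with $\chi=1$ thus
gives $\int\En\le4\pi\,e\cdot[\omega]$. Consequently:
\begin{itemize}
\item[$(*)$] If $e\cdot[\omega]=0$ and \eqref{eq:sw} has a solution, then
$\beta=0$ and $\alpha$ is a parallel unit section. So $e=0$, and the solution
is gauge equivalent to the trivial one.
\end{itemize}

\emph{Step 3: compactness.} Fix $e$ and a compact path of compact deformations.
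Choose a smooth proper function $s\ge0$ with $|ds|\le1$ such that, on
$\{s>0\}$, the equations are undeformed and $\omega$ is exact. Put
$T(\ell)=\int_{s\ge\ell}\En$. The constants below do not depend on the
solution.

The maximum principle bounds the spinor, and hence $F_a^+$, pointwise. The
Weitzenb\"ock formula then bounds the $L^2$ norm of the derivative of the
spinor on $\{s\le1\}$ \cite{morgan}. Let $\chi$ rise from $0$ to $1$ within
$0<s<1$. As in Step 2, the closed form $iF_a+d(\chi\xi)$ pairs with $\omega$ to
give $2\pi e\cdot[\omega]$. It differs from $\chi\tau$ by
$(1-\chi)iF_a+d\chi\wedge\xi$. So \eqref{eq:energy} gives
$T(1)\le C+C\|F_a\|_{L^2}$. On the other hand, by Chern--Weil theory and
\eqref{eq:sw},
\begin{equation*}
\|F_a\|_{L^2}^2=2\|F_a^+\|_{L^2}^2-4\pi^2e^2\le C+C\,T(1).
\end{equation*}
Both $T(1)$ and $\|F_a\|_{L^2}$ are therefore bounded. The usual elliptic
estimates now give uniform local bounds on all derivatives, in local gauges. In
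particular there is $c>0$ such that $|\alpha|\ge1/2$ at the center of any unit
ball in $\{s\ge1\}$ on which $\int\En<c$.

It remains to show that no energy escapes to infinity. Let $0<\kappa<c$. For
some $\ell$ with $2\le\ell\le C/\kappa$, the shell
$\{\ell-1\le s\le\ell+2\}$ has energy below $\kappa$. Then \eqref{eq:zeta}
holds on $\{\ell\le s\le\ell+1\}$. Let $\chi$ rise from $0$ to $1$ there, and
take $\chi'$ as in Step 2, supported farther out. The form
\begin{equation*}
\chi\tau+d\chi\wedge\zeta-d(\chi'\zeta)
\end{equation*}
is closed and has compact support in the region where $\omega$ is exact. It
therefore pairs to zero with $\omega$. Hence
$|\int\chi\tau\wedge\omega|\le C\kappa$, and \eqref{eq:energy} gives
$T(\ell+1)\le C\kappa$. So $T(\ell)\to0$ uniformly as $\ell\to\infty$.

Outside a fixed compact set we may now use the gauge $\alpha>0$. In this gauge
$|a|^2+|1-\alpha|^2+|\beta|^2\le C\En$, and interior estimates make the $L^2_k$
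tails uniformly small. Together with local compactness, this shows that the
moduli space over the path is compact.

\emph{Step 4: two reflections.} This is a form of the blow-up trick of
\cite{fs}. A smoothly embedded sphere $Y$ with $Y\cdot Y=-1$ has a punctured
$\overline{\CP}{}^2$ as a neighborhood. Complex conjugation gives a
diffeomorphism $\rho_Y$ supported there that reverses $[Y]$. Comparing first
Chern classes on this neighborhood gives
\begin{equation*}
\rho_Y^*\mathfrak s=\mathfrak s+\langle c_1(\mathfrak s),Y\rangle\,\mathrm{PD}[Y].
\end{equation*}
Since $c_1(E)=1$, the map $\rho_E$ pulls $\mathfrak s_0$ back to
$\mathfrak s_{\mathrm{PD}[E]}$. Join $E$ and $S$ by a tube to get a sphere $Y$
of class $E+S$ and square $-1$. The first Chern class of
$\mathfrak s_{\mathrm{PD}[E]}$ takes the value $1-2=-1$ on $Y$. So $\rho_Y$
pulls this structure back to $\mathfrak s_e$ with $e=-\mathrm{PD}[S]$. By
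exactness of $L$ we have $e\cdot[\omega]=0$.

Pull back \eqref{eq:sw} for $\mathfrak s_0$ by these two diffeomorphisms. The
result is a compact deformation of \eqref{eq:sw} for $\mathfrak s_e$. By $(*)$
and Step 1 it has exactly one solution, which is regular. If $e\ne0$, then by
$(*)$ the undeformed system for $\mathfrak s_e$ has none. By Step 3, a generic
path between the two systems would give a compact $1$-manifold with one
boundary point, which is impossible. So $e=0$, that is, $[S]=0$ in
$H_2(M)=H_2(L)\oplus\Z$. \hfill$\square$

\section{Proofs for theorems}
\subsection{Proof of Theorem~\ref{thm:flow}}\label{proof:flow}
Take $f$ from Lemma~\ref{lem:wall} and $\varepsilon=\varepsilon_0$. Suppose
that $\|F-\phi_1\|<\varepsilon$, and form $L$ by Lemma~\ref{lem:glue}.

(i) Let $c$ be the last component of $\theta$. It is a continuous open map with
$c\circ F=c$, so $c\circ j$ descends to $L$. By Lemma~\ref{lem:glue}(b),
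$c(j(V))=c(j(V_0))$. This nonempty subset of $\R$ is both open and compact, a
contradiction.

(ii) The local charts $j$ have transition maps $F^{\pm1}$. So $L$ is smooth,
and $j^*\omega$ descends to a symplectic form on it.

\emph{Exactness.} Write $\omega=d\lambda$ on $2D$ and $F^*\lambda-\lambda=dG$
on $D$. Let $\chi_1$ be a smooth function on $V$ equal to $1$ for $t\le2\delta$
and to $0$ for $t\ge3\delta$. Put
\begin{equation}\label{eq:primitive}
\tilde\lambda=j^*\lambda+d(\chi_1\,j^*G).
\end{equation}
At identified points, $\tilde F^*\tilde\lambda=j^*F^*\lambda=\tilde\lambda$. So
$\tilde\lambda$ descends to a primitive on $L$.

\emph{Bounded geometry.} Let $\chi_2(t)\ge0$ be smooth, equal to $1$ on a
neighborhood of $[-\delta/4,1+\delta/4]$, and supported in
$(-\delta/2,1+\delta/2)$. Multiply the pullback of the Euclidean metric by
$\chi_2$, and sum over the one or two representatives of each point of $L$. By
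Lemma~\ref{lem:glue}(b) and the uniform invertibility of $j$, every point of
$L$ is the center of a chart onto a ball of fixed radius on which $\chi_2=1$.
In this chart the metric is at least the Euclidean one. Its derivatives are
bounded independently of the chart, since only $\chi_2$ and $F^{\pm1}$ on a
compact set enter. The same bounds hold for $\omega$ and its inverse. Polar
decomposition gives a compatible metric with uniform bounds in these charts.
Hence $L$ has bounded geometry.

The sphere $S\times\{1/2\}$ is smoothly embedded in $L$ with trivial normal
bundle. The class $c_1$ vanishes on it, because the symplectic bundle $TV$ is
pulled back from a ball. By \eqref{eq:essential} and Lemma~\ref{lem:glue}(c),
its homology class is nonzero. This contradicts
Proposition~\ref{prop:spheres}. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:four}}
\label{proof:main}
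We first show that, for $n=2d\ge4$, the map $g$ of \eqref{eq:g} is at positive
distance from the PNN maps of latent dimension $n$.

\emph{Step 1: gluing.} Suppose that $\theta^{-1}\Phi\theta$ is close to $g$ on
$D$, with $\Phi$ a symplectomorphism of $\R^{2d}$. Put
\begin{equation*}
\Theta=\theta\sigma:S^n\setminus\{o\}\to\R^{2d},\qquad F=\Theta^{-1}\Phi\Theta .
\end{equation*}
If the distance is below a constant that depends only on $\sigma$, $N$ and
$\varepsilon_0$, then $\sup_N|F-\phi_1|<\varepsilon_0$. Form $L$ by
Lemma~\ref{lem:glue}.

By the choice of $o$, the discrete set $Z=V\cap j^{-1}(o)$ is nonempty and lies
in $\{3\delta<t<1-3\delta\}$. The map $\Theta j:V\setminus Z\to\R^{2d}$ is a
local homeomorphism, and $\Theta j\tilde F=\Phi\Theta j$. It therefore defines
an atlas on $L\setminus Z$ whose transition maps are the identity and
$\Phi^{\pm1}$. So $L\setminus Z$ is a connected smooth symplectic manifold,
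although $\theta$ need not be smooth.

Let $\lambda=\frac12\sum(p_i\,dq_i-q_i\,dp_i)$ and
$\Phi^*\lambda-\lambda=dG$. Formula \eqref{eq:primitive}, with $\Theta j$ in
place of $j$ and with $\chi_1$ smooth in the new atlas, gives a primitive
$\tilde\lambda$ on $L\setminus Z$. It equals $\lambda$ in the charts for
$t\ge3\delta$.

\emph{Step 2: closing the Euclidean ends.} For large $R$, the set
\begin{equation*}
U=\{o\}\cup\Theta^{-1}\{|y|>R/2\}
\end{equation*}
is an arbitrarily small connected neighborhood of $o$, disjoint from
$N\cup\phi_1(N)$. By the uniform invertibility of $j$, the set $V\cap j^{-1}(U)$
is a disjoint union of copies $U_z$ of $U$, one for each $z\in Z$. These copies
are not affected by the gluing. Each $U_z\setminus\{z\}$ is symplectomorphic to
$\{|y|>R/2\}$.

In every $U_z$, delete $z$ and the part $|y|>R$, and collapse the Hopf circles
of the sphere $|y|=R$. The same collapse turns the closed ball of radius $R$
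into $\CP^d$, with lines of area $\mu=\pi R^2$. We obtain a connected symplectic
manifold $X$ in which $U_z$ has been replaced by a neighborhood of a hyperplane
$H_z$. It is not compact: it contains $L\setminus\bigcup U_z$ as a closed
subset, and $\pi$ maps this subset onto an unbounded part of $\Sigma$.

Off the hyperplanes the symplectic form is $d\tilde\lambda$, and $\lambda$ has
integral $\mu$ over each collapsed circle. Apply Stokes' theorem to a closed
surface $A$ transverse to the hyperplanes, with small discs around the
intersection points removed. This gives
\begin{equation*}
\omega(A)=\mu\sum_{z\in Z}A\cdot H_z\in\mu\Z .
\end{equation*}

\emph{Step 3: bounded geometry.} The charts of $X$ now take values in $\CP^d$.
The map $\Theta^{-1}$ is uniformly continuous on $\{|y|\le R\}$, and the
neighborhoods of the $H_z$ are all identical. So Lemma~\ref{lem:glue}(b) again
makes every point the center of a chart onto a ball of fixed radius. The
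function $\chi_2(t)$ of Appendix~\ref{proof:flow} is uniformly continuous in
these charts. Where it is not locally constant, the charts take values in
$\{|y|\le R/2\}$. We mollify it there at one small scale in the coordinates
$\Theta j$. The result is a cutoff with the same properties and with uniformly
bounded derivatives. The construction of Appendix~\ref{proof:flow}, with the
Fubini--Study metric and the transition maps $\Phi^{\pm1}$, now shows that $X$
has bounded geometry.

Proposition~\ref{prop:lines} says that $X$ is compact. This contradiction
proves the claim about $g$.

\emph{Step 4: all latent dimensions.} For odd $n$ let $g_*=\phi_1$. For even
$n$ let $g_*$ consist of rescaled copies of $g$ and $\phi_1$, supported in two
disjoint balls in $\inte D$. Affine conjugation preserves PNN maps and their
latent dimensions. So Theorem~\ref{thm:flow}(i) and Steps 1--3 prove the first
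assertion of Theorem~\ref{thm:main}.

\emph{Step 5: nowhere density.} The learnable maps clearly form a closed set.
Let $g_1\in\mathcal V(D)$, and let $\Omega\subset\inte D$ be an open ball of
diameter $\eta$. By Poincar\'e recurrence, some $x\in\Omega$ returns to
$\Omega$. Let $k\ge1$ be its first return time. Lemma~\ref{lem:germ} gives a
volume-preserving $\psi_1$, compactly supported in $\Omega$, that equals
$g_1^{-k}$ near $g_1^k(x)$. Then $g_2=\psi_1g_1$ is $\eta$-close to $g_1$, and
$g_2^k$ is the identity near $x$.

Choose a small closed ball $D'$ around $x$ on which $g_2^k$ is the identity and
whose images under $g_2^i$, $0\le i<k$, are disjoint. Let $g_*'$ be the copy of
$g_*$ rescaled to $D'$, and put $g_3=g_2g_*'$. If $D'$ is small, then
$\|g_3-g_1\|\le2\eta$. Moreover $g_3^k=g_*'$ on $D'$. If PNN maps $F_i$
converged uniformly to $g_3$ on $D$, the PNN maps $F_i^k$ would converge
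uniformly to $g_*'$ on $D'$. This contradicts Step 4, so $g_3$ is not
learnable, and Theorem~\ref{thm:main} follows.

For Corollary~\ref{cor:four}, carry out Step 5 in a volume-preserving chart of
$M$, with $\phi_1$ in place of $g_*$. If $F_i\to g_3$ and $F_i$ preserves a
symplectic form $\omega_i$, then $F_i^k$ preserves $\omega_i$ as well. For
large $i$ this contradicts Theorem~\ref{thm:flow}(ii). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:soft}}\label{proof:soft}
(i) Choose finitely many disjoint closed balls $C_i\subset\inte D$ that cover
all but measure $\eta$ of $D$, with $C_i$ and $g(C_i)$ of diameter below
$\eta$. In the gaps between them choose disjoint closed balls $C_i'$ within
$2\eta$ of $g(C_i)$. Let $\Phi\ne\mathrm{id}$ be an extended symplectic
diffeomorphism supported in $\inte D$. Choose small balls $b_i$ such that all
the $b_i$ and $\Phi(b_i)$ are disjoint. By the disc theorem, some
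diffeomorphism $\theta$ supported in $\inte D$ has $\theta(C_i)=b_i$ and
$\theta(C_i')=\Phi(b_i)$. Then $F=\theta^{-1}\Phi\theta$ preserves $D$ and maps
$C_i$ to $C_i'$. Hence $\int_D|F-g|^2=O(\eta)$.

(ii) Choose an isotopy $g_s$ from the identity to $g$, stationary near its
ends, and extend it to $s\in\R$ by $g_{s+1}=gg_s$. Put
$\theta^{-1}(s,y)=(g_s(y),\eta s)$. The translation $\Phi(s,y)=(s+1,y)$ is an
extended symplectic map, and
$\theta^{-1}\Phi\theta(y,w)=(g(y),w+\eta)$. \hfill$\square$

\end{document}
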